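# On the Budgeted Priority $p$-Median Problem with Outliers in High-Dimensional $L_q$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the BUDGETED PRIORITY $p$-MEDIAN problem, every client needs a facility of at least its own priority level, each level has a budget of facilities, and the total connection cost is to be minimized. Zhang et al. gave a randomized $(1+\varepsilon)$-approximation algorithm for Euclidean instances, with parameter dependence $(p\varepsilon^{-1})^{p\varepsilon^{-O(1)}}$, where $p$ is the total budget. We give a deterministic $(1+\varepsilon)$-approximation algorithm that works in $\mathbb{R}^d$ under the $L_q$ metric for every fixed $1\le q<\infty$, and that allows any prescribed number of clients to be discarded as outliers. It violates neither the budgets nor the outlier bound. On instances with $n$ clients and facilities, it performs $(p\varepsilon^{-1})^{O(p\varepsilon^{-\max\{2,q\}})}n^{O(1)}d$ operations on real numbers, however many outliers there are. For $q\ge2$, we show under the Gap-Exponential Time Hypothesis that the exponent is optimal up to a logarithmic factor.

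**Keywords** Approximation algorithms · Facility location · $p$-Median · Outliers

**Mathematics Subject Classification** 90C27 · 68Q27 · 68W25

## 1 Introduction

The $p$-MEDIAN problem asks for $p$ facilities that minimize the total distance from the clients. It treats all facilities as interchangeable and insists on serving every client. Both assumptions can be unrealistic: clients may need different grades of service, and remote clients may be too expensive to serve at all. Kumar and Sabharwal [1] addressed the first issue with priority levels, and Charikar et al. [2] addressed the second with outliers. We study the two together.

**Definition 1** (BUDGETED PRIORITY $p$-MEDIAN WITH OUTLIERS) An instance consists of finite sets $\mathcal C$ of clients and $\mathcal F$ of facilities in a space with metric $\delta$, a set $\mathcal L=\{1,\dots,|\mathcal L|\}$ of levels, a budget $p_j\ge1$ for each $j\in\mathcal L$, a function $\ell:\mathcal C\cup\mathcal F\to\mathcal L$, and an integer $m\in[0,|\mathcal C|]$. A feasible solution opens at most $p_j$ facilities of each level $j$, discards $m$ clients, and connects each remaining client $c$ to an opened facility of level at least $\ell(c)$. The goal is to minimize the sum of the connection distances. We write $n=|\mathcal C|+|\mathcal F|$ and $p=\sum_j\lfloor p_j\rfloor$.

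The case $m=0$ is the BUDGETED PRIORITY $p$-MEDIAN problem. In general metrics, Feng et al. [3] obtained the ratio $3+\varepsilon$ in FPT($p$) time, and the Gap-Exponential Time Hypothesis (Gap-ETH) excludes ratios below $1+2e^{-1}$ in such time [4]. In $d$-dimensional Euclidean space, Zhang et al. [5] obtained the ratio $1+\varepsilon$ in $O(nd\log n)+(p\varepsilon^{-1})^{p\varepsilon^{-O(1)}}n^{O(1)}$ time, using randomized coresets and dimension reduction. For Euclidean $p$-MEDIAN without levels or outliers, where facilities may be placed anywhere, Cohen-Addad et al. [6] gave a deterministic scheme. Bhore et al. [7] gave schemes for constrained clustering in metrics of bounded scatter dimension, a class that does not cover arbitrary prescribed facility sets in high dimensions.

Outliers are costly for these methods even when there is only one level. The reduction of Agrawal et al. [8] to the outlier-free problem multiplies the running time by $((p+m)\varepsilon^{-1})^{O(m)}$, which was lowered to $(pm^{-1}+\varepsilon^{-1})^{O(m)}$ in [9]. The scheme of [10] for Euclidean $p$-MEANS with freely placed centers takes $n^2d((p+m)\varepsilon^{-1})^{O(p/\varepsilon)}$ time. None of these bounds is FPT($p$) when, for example, one percent of the clients are outliers. The schemes of [11, 12] for doubling metrics allow large $m$, but exceed the number of facilities or of outliers by a factor of $1+\varepsilon$.

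### 1.1 Our Results

We show that the theorem of [5] needs neither randomness, nor the Euclidean norm, nor the assumption that every client is served. A metric $\delta$ is of *negative type* if $\delta(x,y)=\|\psi(x)-\psi(y)\|^2$ for some map $\psi$ into a Hilbert space. By a theorem of Schoenberg [13], the $L_q$ metric $\|x-y\|_q$ is of negative type for $1\le q\le2$. Our running times count operations on real numbers, including powers and roots.

**Theorem 1** *Given $\varepsilon\in(0,1/2]$ and a feasible instance of* BUDGETED PRIORITY $p$-MEDIAN WITH OUTLIERS *with arbitrary $m$, a deterministic algorithm finds a $(1+\varepsilon)$-approximation solution within the following time.*

*(i) If $\delta$ is of negative type and is given by its distance matrix, the time is $(p\varepsilon^{-1})^{O(p\varepsilon^{-2})}n^{O(1)}$. For the $L_q$ metric on $\mathbb R^d$ with $1\le q\le2$, computing this matrix adds $O(n^2d)$.*

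*(ii) If $\delta$ is the $L_q$ metric on $\mathbb R^d$ for a fixed $q\in(2,\infty)$, the time is $(p\varepsilon^{-1})^{O(p\varepsilon^{-q})}n^{O(1)}d$.*

For $q=2$ and $m=0$, this derandomizes the result of [5]. It also removes a factor of $\log\varepsilon^{-1}$ from the exponent $O(p\varepsilon^{-2}\log\varepsilon^{-1})$ that one gets by tracking the net sizes there. Our additive term is $O(n^2d)$ rather than $O(nd\log n)$. For fixed $\varepsilon$, a preliminary random projection [14] restores the latter at the price of randomness.

The case $q=\infty$ must be excluded. Every finite metric embeds isometrically into $L_\infty$, so the lower bound of [4] applies there. For finite $q\ge2$, the power of $\varepsilon^{-1}$ in Theorem 1 cannot be reduced.

**Theorem 2** *Fix $q\in[2,\infty)$ and assume Gap-ETH, as stated in Sect. 4. There is a constant $c_q>0$ such that no algorithm finds a $(1+\varepsilon)$-approximation solution for the $L_q$ metric in $2^{c_qp\varepsilon^{-q}}(nd)^{O(1)}$ time for all $p$ and $\varepsilon$, even when $m=0$.*

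### 1.2 Our Techniques

The algorithm in [5] guesses a coreset client near each optimal facility. With outliers, the served clients may form a tiny part of the input, and coreset sizes have a term linear in $m$ [15]. We therefore use no coreset. We turn an unknown optimal solution into a known one, replacing one tight group of facilities at a time. Candidate replacements come from a table built by induction on the size of the group.

The main difficulty is that a replacement may count clients that the rest of the solution already serves. We choose many candidates greedily, forcing them to serve almost disjoint sets. Either one of them hardly overlaps with the rest of the solution, or we discover a point much closer to the group than any point known before. The second outcome occurs only $O(p\log\varepsilon^{-1})$ times. To compare candidates on the clients used by earlier choices, we describe each facility by the updates of a perceptron on a few test points. This is the only place where we need more than the triangle inequality.

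Several ingredients have earlier sources. Greedy choices combined with guesses on a small sample were used for maximum coverage by Badanidiyuru et al. [16]; see also [17]. The perceptron bound is due to Novikoff [18], and enumerating the mistakes of an online learner is an idea of Ben-David et al. [19]. Guessing a nearby point and a radius follows [4, 5], and hierarchies of nets are standard [20].

### 1.3 Preliminaries

Let $(z,\nu)=(1,2)$ in case (i) of Theorem 1, and let $(z,\nu)=(q,q)$ in case (ii). Hidden constants may depend on $q$, except for the exponent of $n$. Logarithms have base two, and powers of two may have negative exponents. We assume that $\varepsilon$ is a sufficiently small power of two and prove the ratio $1+O(\varepsilon)$, which suffices. Let $\Gamma=p\varepsilon^{-1}\log n$, let $[p]=\{1,\dots,p\}$, and let $\mathcal B(x,r)$ be the set of input points within distance $r$ of $x$. Ties are broken by a fixed rule.

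For each level $j$ that has a facility, we create $\lfloor p_j\rfloor$ *slots*. Ignoring the other levels only decreases $p$, so we identify the slots with $[p]$. For a slot $i$ of level $j$, let $\mathcal F_i$ be the set of facilities of level $j$, and let $\mathcal C_i$ be the set of clients of level at most $j$. For $I\subseteq[p]$, let $\mathcal C_I=\bigcup_{i\in I}\mathcal C_i$. A *placement* $\pi$ of $I$ chooses $\pi_i\in\mathcal F_i$ for each $i\in I$, with repetitions allowed. For $c\in\mathcal C_I$ and $Q\subseteq\mathcal C_I$, define
$$\delta_\pi(c)=\min\{\delta(c,\pi_i):i\in I,\ c\in\mathcal C_i\},\qquad \mathrm{cost}(\pi,Q)=\sum_{c\in Q}\delta_\pi(c).$$
Unused slots can be filled arbitrarily. Hence our problem is to minimize $\mathrm{cost}(\pi,Q)$ over placements $\pi$ of $[p]$ and sets $Q\subseteq\mathcal C_{[p]}$ of size $|\mathcal C|-m$. Denote the minimum by $\mathrm{opt}$.

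**Lemma 1** *For each integer $k\ge1$, we have $\Gamma^k\le(2kp\varepsilon^{-1})^kn$.*

**Proof** This follows from $\log n\le2\ln n$ and $(\ln n)^k/k!\le n$. ∎

**Lemma 2** *Given a finite set $X$, a real number $\tau>0$, and $k\ge1$ sets, one can find in polynomial time at most $1+\tau^{-1}|X|\ln k$ points of $X$ that hit each of the given sets containing at least $\tau$ points of $X$.*

**Proof** Some point of $X$ lies in at least a $\tau/|X|$ fraction of the sets that remain to be hit. After $j$ greedy choices, at most $ke^{-j\tau/|X|}$ such sets remain. ∎

A *hierarchy* on a finite multiset of points is built as follows. Initially each point is a group and is its own *leader*. We go through the powers of two $s$ in increasing order, starting below all values that we will use. At *stage* $s$, we keep a maximal set of leaders with pairwise distances greater than $s$. The group of every other leader is merged into that of a kept leader within distance $s$ of it. Thus the groups are nested. After stage $s$, the leaders are more than $s$ apart, and each point is within $s+s/2+\cdots\le2s$ of its leader.

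**Lemma 3** *Let $\alpha\le1/4$ and $\beta\ge1$ be powers of two, and let $\mathcal X$ be a finite point set. Suppose that $x_1,\dots,x_k\in\mathcal X$ and powers of two $\rho_1,\dots,\rho_k$ satisfy the following.*

*(a) If $j\ne j'$ and $\rho_j=\rho_{j'}$, then $\delta(x_j,x_{j'})>\rho_j/4$.*

*(b) For each $j$, some $x'_j\in\mathcal X$ satisfies $\alpha\rho_j<\delta(x_j,x'_j)\le\beta\rho_j$.*

*Then $k\le2|\mathcal X|\log(16\beta/\alpha)$.*

**Proof** Let $N_s$ be the set of leaders after stage $s$ of a hierarchy on $\mathcal X$. Fix $\rho$, and put $s=\alpha\rho/4$ and $s'=4\beta\rho$. For each $j$ with $\rho_j=\rho$, let $y_j,y'_j\in N_s$ be the leaders of $x_j,x'_j$. By (a), the points $y_j$ are distinct. By (b), we have $y_j\ne y'_j$ and $\delta(y_j,y'_j)\le s'/2$.

If $y_j\in N_{s'}$, then $y'_j\notin N_{s'}$, and $y_j$ is the only member of $N_{s'}$ within distance $s'/2$ of $y'_j$. Therefore at most $2|N_s\setminus N_{s'}|$ indices have $\rho_j=\rho$. Each point belongs to $N_s\setminus N_{s'}$ for at most $\log(s'/s)=\log(16\beta/\alpha)$ values of $\rho$. Summing over $\rho$ proves the lemma. ∎

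## 2 Data Reduction

In this section we give each facility a short description that nearly determines its distances to a sequence of test points. We first express distances through inner products.

**Lemma 4** *Fix an input point $a$. There are vectors $\mathbf u(x)$ and $\mathbf v_\eta(g)$ in a Hilbert space, for all input points $x,g$ and all $\eta\in(0,1]$, such that $\|\mathbf u(x)\|^2=\delta(x,a)^z$, $\|\mathbf v_\eta(g)\|^2=O(\eta^{2-\nu})\delta(g,a)^z$, and*
$$\left|\delta(x,g)^z-\delta(x,a)^z-\delta(g,a)^z-\langle\mathbf u(x),\mathbf v_\eta(g)\rangle\right|\le O(\eta)\left(\delta(x,a)^z+\delta(g,a)^z\right).\tag{1}$$
*The products $\langle\mathbf u(x),\mathbf u(y)\rangle$ and $\langle\mathbf u(x),\mathbf v_\eta(g)\rangle$ can be computed in $O(1)$ time in case (i) and in $O(d)$ time in case (ii).*

**Proof** In case (i), let $\mathbf u(x)=\psi(x)-\psi(a)$ and $\mathbf v_\eta(g)=-2\mathbf u(g)$. Then $2\langle\mathbf u(x),\mathbf u(y)\rangle=\delta(x,a)+\delta(y,a)-\delta(x,y)$, and the left side of (1) is zero.

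In case (ii), translate $a$ to the origin. Let $K(s,t)=|s-t|^q-|s|^q-|t|^q$, and let $K'$ be its derivative in $s$. We have $K(0,t)=0$, and the mean value theorem gives
$$|K'(s,t)|\le q(q-1)|t|(|s|+|t|)^{q-2}.\tag{2}$$
We work with square-integrable functions on $\{1,\dots,d\}\times\mathbb R$. For $s\ne0$, define
$$\mathbf u(x)(j,s)=\mathrm{sgn}(s)\sqrt{q|s|^{q-1}}\cdot\mathbf 1[s\text{ lies between }0\text{ and }x_j],$$
$$\mathbf v_\eta(g)(j,s)=\frac{K'(s,g_j)}{\sqrt{q|s|^{q-1}}}\cdot\mathbf 1\left[\eta|g_j|\le|s|\le|g_j|/\eta\right].$$
Then $\|\mathbf u(x)\|^2=\sum_j|x_j|^q$. A coordinate with $|g_j|=t>0$ contributes to $\|\mathbf v_\eta(g)\|^2$ at most
$$O(1)\left(\int_{\eta t}^{t}t^{2q-2}s^{1-q}\,ds+\int_t^{t/\eta}t^2s^{q-3}\,ds\right)=O(\eta^{2-q})t^q,$$
where we used (2) and $q>2$. Coordinates with $g_j=0$ contribute nothing.

The product $\langle\mathbf u(x),\mathbf v_\eta(g)\rangle$ is obtained from
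$$\sum_jK(x_j,g_j)=\sum_j\int_0^{x_j}K'(s,g_j)\,ds$$
by omitting the ranges $|s|<\eta|g_j|$ and $|s|>|g_j|/\eta$. By (2), the first range contributes $O(\eta)|g_j|^q$ in absolute value. On the second range $|K'(s,g_j)|=O(\eta)|s|^{q-1}$, so it contributes $O(\eta)|x_j|^q$. This proves (1).

Finally, coordinate $j$ contributes to $\langle\mathbf u(x),\mathbf v_\eta(g)\rangle$ either zero or a difference of two values of $K$. It contributes $\min\{|x_j|,|y_j|\}^q$ to $\langle\mathbf u(x),\mathbf u(y)\rangle$ if $x_jy_j>0$, and zero otherwise. ∎

Fix a point $a$, a radius $\rho>0$, and an *accuracy* $\gamma\in[\varepsilon,1]$. We define the *record* of a facility $g\in\mathcal B(a,\rho)$ on a sequence of test points. It starts with the integer $\lfloor\delta(g,a)^z/(\varepsilon\rho^z)\rfloor\in[0,\varepsilon^{-1}]$. We keep a vector $\mathbf h_\lambda$, initially zero, for each $\lambda\in\{1,2,4,\dots\}$.

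When the $j$-th test point $x$ arrives, take the least such $\lambda$ with $\delta(x,a)\le\lambda\rho$, and put $\eta=\gamma\lambda^{-1/4}$. As long as
$$|\langle\mathbf u(x),\mathbf v_\eta(g)-\mathbf h_\lambda\rangle|>\eta(\lambda\rho)^z,\tag{3}$$
add $\pm\eta\mathbf u(x)$ to $\mathbf h_\lambda$, using the sign of this inner product, and append the pair $(j,\pm)$ to the record. Only the products in Lemma 4 are needed for this computation.

**Lemma 5** *There is a constant $\kappa_0\geq1$, depending only on $q$, for which the following hold on every sequence of test points.*

*(a) A record contains at most $\kappa_0\gamma^{-\nu}$ pairs.*

*(b) If $g,g'\in\mathcal B(a,\rho)$ have the same record, then each test point $x$ with $\delta(x,g)>\rho/4$ satisfies*
$$\delta(x,g')\le\delta(x,g)+\mathrm{err}(\delta(x,g)),\qquad\text{where }\mathrm{err}(t)=\kappa_0\gamma\rho^{1/4}t^{3/4}.$$

**Proof** Fix $\lambda$. Initially $\|\mathbf v_\eta(g)-\mathbf h_\lambda\|^2=O(\eta^{2-\nu}\rho^z)$. By (3), each update decreases this quantity by at least
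$$2\eta^2(\lambda\rho)^z-\eta^2\|\mathbf u(x)\|^2\ge\eta^2(\lambda\rho)^z.$$
Hence $\mathbf h_\lambda$ is updated $O(\eta^{-\nu}\lambda^{-z})=O(\gamma^{-\nu}\lambda^{\nu/4-z})$ times. Since $\nu/4-z\le-1/2$, summing over $\lambda$ gives (a).

For (b), let $\lambda$ and $\eta$ be the values used for $x$. After $x$ is processed, $g$ and $g'$ have the same vector $\mathbf h_\lambda$, and (3) fails for both. Their common initial integer gives $|\delta(g,a)^z-\delta(g',a)^z|\le\varepsilon\rho^z\le\eta(\lambda\rho)^z$. Together with (1), this yields
$$|\delta(x,g')^z-\delta(x,g)^z|=O(\eta)(\lambda\rho)^z.$$
Moreover, $\delta(x,g)>\rho/4$ implies $\lambda\rho\le\max\{\rho,2\delta(x,a)\}\le10\delta(x,g)$. Consequently,
$$\delta(x,g')-\delta(x,g)\le\frac{|\delta(x,g')^z-\delta(x,g)^z|}{\delta(x,g)^{z-1}}=O(\eta\lambda\rho)=O(\gamma)\rho^{1/4}\delta(x,g)^{3/4}.$$
This proves (b). ∎

## 3 Our Algorithm

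Let $\kappa=11+6\kappa_0$, and assume that $\kappa\varepsilon\le1/2$. Put
$$\theta=\varepsilon/32,\qquad\xi=\varepsilon/p,$$
and let $\mu$ be the largest power of two not exceeding $\xi/n$. A *scale* is a power of two in $[\theta\mu,2n]$. There are $\Gamma^{O(1)}$ scales. At the end of this section we rescale the instance so that only solutions of cost at most 1 matter.

For each $I\subseteq[p]$, $i\in I$, $g\in\mathcal F_i$, and scale $R$, we compute a list $\mathbb D(I,i,g,R)$ of placements of $I$. All facilities of these placements will lie in $\mathcal B(g,4R)$.

**Definition 2** The list $\mathbb D(I,i,g,R)$ is *good* if the following holds. Let $\pi^*$ be any placement of $I$ inside $\mathcal B(g,R)$ with $\pi^*_i=g$, and let $Q^*\subseteq\mathcal C_I$ satisfy $\mathrm{cost}(\pi^*,Q^*)\le1$. Then there are a placement $\pi$ in the list and a set $Q\subseteq\mathcal C_I\cap(Q^*\cup\mathcal B(g,2R/\varepsilon))$ with $|Q|=|Q^*|$ and
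$$\mathrm{cost}(\pi,Q)\le(1+\kappa\varepsilon)\mathrm{cost}(\pi^*,Q^*)+\kappa(|I|-1)\xi.$$

### 3.1 The Exchange Step

This step takes a set $J$ of slots whose lists are known, a slot $i\in J$, a point $a$, a scale $\rho>\mu$, and an accuracy $\gamma$. It looks for a replacement for a tight group of facilities near $a$. Define
$$\sigma=\frac{\rho}{16},\quad r=\theta\rho,\quad w=\frac{\varepsilon\xi}{\rho},\quad T=2p+\frac4{rw}=2p+128p\varepsilon^{-3},\quad\tau=\frac wT,$$
and let $U=\mathcal C_J\cap\mathcal B(a,\rho/\varepsilon)$ and $G=\mathcal F_i\cap\mathcal B(a,\rho)$. The *ranges* are the balls $\mathcal B(f,r)$ and $\mathcal B(f,\sigma)$ for $f\in\mathcal F$, together with the sets
$$\mathcal R(g,g')=\{c\in\mathcal C:\delta(c,g')>\delta(c,g)+\mathrm{err}(\delta(c,g))\}\qquad(g,g'\in G).$$
There are at most $3n^2$ ranges. Put $M=\lceil T(2+96T(\varepsilon\xi)^{-1}\ln(3n^2))\rceil=\Gamma^{O(1)}$.

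A *guess* has two parts:

- a potential record, namely an integer in $[0,\varepsilon^{-1}]$ followed by at most $\kappa_0\gamma^{-\nu}$ pairs $(j,\pm)$ with $j\le M$;
- a sequence $b_1\ge\dots\ge b_T$ of multiples of $\xi$ in $[0,3]$ with at most $\varepsilon^{-1}+2$ distinct values.

A facility *matches* the guess on a sequence $S$ of test points if its record on $S$ is the potential record with all pairs of index greater than $|S|$ removed.

**Algorithm 1** Find replacements

For each guess, start with $Z_1=\emptyset$ and an empty sequence $S$, and perform the following for $t=1,\dots,T$.

1. Let $G_t$ consist of the facilities in $G$ that match the guess on $S$ and are more than $\rho/4$ away from every point of $S$.
2. Among all $g_t\in G_t$, $\pi^t\in\mathbb D(J,i,g_t,r)$, and $Y_t\subseteq U\setminus Z_t$ with $\mathrm{cost}(\pi^t,Y_t)\le b_t$, choose a triple maximizing $|Y_t|$. If there is none, go to the next guess.
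3. Let $X_t=Y_t\setminus\mathcal B(g_t,\sigma)$. By Lemma 2, find a subset of $X_t$ hitting each range that contains at least $\tau$ points of $X_t$. Let $S_t$ be this subset together with $g_t$, and append $S_t$ to $S$.
4. Let $Z_{t+1}=Z_t\cup X_t\cup\bigcup_{x\in S_t}\mathcal B(x,2r)$. Output the placement $\pi^t$ and the points of $S_t$.

**Lemma 6** *The sequence $S$ never has more than $M$ points. Algorithm 1 has $\Gamma^{O(\gamma^{-\nu}+\varepsilon^{-1})}$ outputs. Its running time is at most this bound times $n^{O(1)}$ times one plus the largest size of a list it reads, with a further factor $d$ in case (ii).*

**Proof** Each $c\in X_t$ has $\delta_{\pi^t}(c)\ge\sigma-4r\ge\rho/32$, so $|X_t|\le96/\rho$. Lemma 2 then gives $|S|\le M$. There are $\Gamma^{O(\gamma^{-\nu})}$ potential records. There are $\Gamma^{O(1/\varepsilon)}$ sequences $(b_t)$, since each is determined by its values and the positions where it decreases. For fixed $g_t$ and $\pi^t$, the best $Y_t$ is found by sorting. ∎

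We now fix the situation in which this step is used. Let $\pi^*$ be a placement of $J$ with $g^*=\pi^*_i\in G$ and with all facilities in $\mathcal B(g^*,r)$. Let $Q\subseteq\mathcal C_J$ satisfy $\mathrm{cost}(\pi^*,Q)\le1$. The rest of the solution is represented by a nonempty set $\mathcal D$ of at most $p$ facilities and a set $E\subseteq\mathcal C\setminus Q$ with $\sum_{c\in E}\delta(c,\mathcal D)\le2$. Define
$$\omega=\sum_{c\in Q\setminus\mathcal B(g^*,\sigma)}\rho^{1/4}\delta_{\pi^*}(c)^{3/4}.\tag{4}$$
A *substitute* consists of an output placement $\pi$ and a set $Q'\subseteq Q\cup U$ such that $|Q'\setminus E|=|Q|$ and
$$\mathrm{cost}(\pi,Q')\le(1+\kappa\varepsilon)\mathrm{cost}(\pi^*,Q)+\kappa|J|\xi+\sum_{c\in Q'\cap E}\delta(c,\mathcal D).\tag{5}$$

**Lemma 7** *Suppose that the lists for $J$ are good, and that $\gamma=\varepsilon$ or $\gamma\omega\le\xi$.*

*(a) If $\delta(g^*,\mathcal D)>4\rho/\varepsilon$, then a substitute exists.*

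*(b) In any case, a substitute exists or some output point lies within distance $\rho/4$ of $g^*$.*

**Proof** Partition $Q$ into $Q_0=Q\cap\mathcal B(g^*,\sigma)$, $Q_1=(Q\cap U)\setminus Q_0$, and $Q_2=Q\setminus U$. Write $\Delta(c)=\delta_{\pi^*}(c)$ and $W=\mathrm{cost}(\pi^*,Q_1\cup Q_2)$. Since $|\Delta(c)-\delta(c,g^*)|\le r$, we have
$$\Delta(c)\ge\rho/32=r/\varepsilon\qquad(c\in Q_1\cup Q_2).\tag{6}$$
Thus $\omega\le3W$, and the assumption on $\gamma$ gives
$$\gamma\omega\le\xi+3\varepsilon W.\tag{7}$$
Both $\pi^*$ and every output placement $\pi$ lie in $\mathcal B(a,2\rho)$. It follows that
$$\delta_\pi(c)\le2\rho/\varepsilon\quad(c\in U),\qquad\delta_\pi(c)\le\Delta(c)+4\rho\le(1+8\varepsilon)\Delta(c)\quad(c\in Q_2).\tag{8}$$

Apply Definition 2 to $\pi^*$ and $Q_0$. As $2r/\varepsilon=\sigma$, we obtain $\hat\pi\in\mathbb D(J,i,g^*,r)$ and $\hat Q_0\subseteq\mathcal C_J\cap\mathcal B(g^*,\sigma)$ with $|\hat Q_0|=|Q_0|$ and
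$$V:=\mathrm{cost}(\hat\pi,\hat Q_0)\le(1+\kappa\varepsilon)\mathrm{cost}(\pi^*,Q_0)+\kappa(|J|-1)\xi.\tag{9}$$
The set $\hat Q=\hat Q_0\cup Q_1$ is contained in $U$ and has size $N:=|Q_0\cup Q_1|$. By (6), each $c\in Q_1$ satisfies $\delta_{\hat\pi}(c)\le\Delta(c)+5r\le(1+5\varepsilon)\Delta(c)$.

*Choice of the guess.* Let $y=\mathrm{cost}(\hat\pi,Q_1)$, and let $u$ be the least positive multiple of $\xi$ with $u\ge\varepsilon y$. Then $u\le2\varepsilon W+\xi$. Round $t$ depends on the guess only through $b_1,\dots,b_t$, the initial integer, and the pairs for test points of earlier rounds. We may therefore define the guess round by round. Let the potential record follow the record of $g^*$, and let $b_t$ be the least multiple of $u$ that is at least
$$V+\mathrm{cost}(\hat\pi,Q_1\setminus Z_t).$$
If a test point within distance $\rho/4$ of $g^*$ appears, we add no more pairs and keep $b_t$ constant from then on.

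The displayed quantity is nonincreasing in $t$, is at most 2, and varies by at most $y\le u/\varepsilon$. Also $u\le1$. With Lemmas 5(a) and 6, this shows that the guess is valid. We consider its run. We have $g^*\in G_t$ until a test point within distance $\rho/4$ of $g^*$ appears, and in particular $g^*\in G_1$. Whenever $g^*\in G_t$, the triple $(g^*,\hat\pi,\hat Q\setminus Z_t)$ is available in step 2. In those rounds,
$$|Y_t|\ge|\hat Q\setminus Z_t|,\qquad b_t\le V+(1+5\varepsilon)\mathrm{cost}(\pi^*,Q_1\setminus Z_t)+2\varepsilon W+\xi.\tag{10}$$

*Proof of (a).* Take $Y\subseteq Y_1$ of size $N$, and let $k=|Y\cap E|$. At least $k$ clients of $Q_0\cup Q_1$ lie outside $Y$. Let $Q'$ consist of $Y$, of $k$ such clients, and of $Q_2$. Then $|Q'\setminus E|=|Q|$.

By (8), each of the $k$ added clients costs at most $2\rho/\varepsilon$. Each $c\in Y\cap E$ is within $2\rho/\varepsilon$ of $g^*$, and so has $\delta(c,\mathcal D)\ge2\rho/\varepsilon$. Hence (8) and (10) give
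$$\mathrm{cost}(\pi^1,Q')\le V+(1+10\varepsilon)W+\xi+\sum_{c\in Q'\cap E}\delta(c,\mathcal D).$$
By (9), this implies (5).

*Proof of (b).* Assume that all test points of the run are more than $\rho/4$ away from $g^*$. Then all $T$ rounds take place, and $g^*\in G_t$ in each of them.

We first find a round in which $Y_t\cap E$ is small. The sets $X_t$ are pairwise disjoint by step 4. The points $g_t$ are more than $\rho/4$ apart by step 1, so the balls $\mathcal B(g_t,\sigma)$ are also pairwise disjoint. Each client therefore lies in at most two of the sets $Y_t$.

Fix $f\in\mathcal D$. At most one round has $|X_t\cap\mathcal B(f,r)|\ge\tau$, because such a round puts a test point in $\mathcal B(f,r)$ and thus puts the whole ball in $Z_{t+1}$. At most one round has $\mathcal B(g_t,\sigma)\cap\mathcal B(f,r)\ne\emptyset$, because $2(\sigma+r)\le\rho/4$. Excluding these rounds for all $f\in\mathcal D$ leaves at least $T-2p=4/(rw)$ rounds.

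At most $2/r$ clients of $E$ are more than $r$ away from $\mathcal D$. By averaging, there is a remaining round $t$ in which $Y_t$ contains at most $w$ of them. For this round,
$$|Y_t\cap E|\le w+p\tau\le2w.\tag{11}$$

Next we examine $Z_t$. No test point lies in $\mathcal B(g^*,\sigma)$, so each $X_s$ has fewer than $\tau$ points in this range. The balls of radius $2r$ around test points miss it as well. By Lemma 5(b), no test point of a round $s<t$ lies in $\mathcal R(g^*,g_t)$, so $X_s$ also has fewer than $\tau$ points in that range. With $H=\mathcal R(g^*,g_t)\cap\bigcup_{s<t}X_s$, we get
$$|\hat Q_0\cap Z_t|\le w,\qquad|H|\le w.\tag{12}$$

Let $c\in(Q_1\cap Z_t)\setminus H$. Either $c\notin\mathcal R(g^*,g_t)$, or $c$ is within $2r$ of an earlier test point, to which Lemma 5(b) applies. In both cases,
$$\delta(c,g_t)\le\delta(c,g^*)+4r+\mathrm{err}(\delta(c,g^*)+2r).$$
Using $\delta_{\pi^t}(c)\le\delta(c,g_t)+4r$, $\delta(c,g^*)\le\Delta(c)+r$, and (6), we obtain
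$$\delta_{\pi^t}(c)\le(1+9\varepsilon)\Delta(c)+2\,\mathrm{err}(\Delta(c)).\tag{13}$$

Now let $Y=(Y_t\setminus E)\cup((Q_1\cap Z_t)\setminus H)$. This is a disjoint union contained in $U\setminus E$. By (10)–(12),
$$|Y|\ge|\hat Q\setminus Z_t|+|Q_1\cap Z_t|-3w\ge N-4w.$$
Bring its size to exactly $N$, either by deleting clients or by adding at most $4w$ clients from $Q_0\cup Q_1$. By (8), the additions cost at most $4w\cdot2\rho/\varepsilon=8\xi$. Add $Q_2$ and call the result $Q'$. Then $Q'\cap E=\emptyset$, $|Q'|=|Q|$, and
$$\begin{aligned}\mathrm{cost}(\pi^t,Q')&\le b_t+(1+9\varepsilon)\mathrm{cost}(\pi^*,(Q_1\cap Z_t)\cup Q_2)+2\kappa_0\gamma\omega+8\xi\\&\le V+(1+11\varepsilon)W+2\kappa_0\gamma\omega+9\xi\\&\le(1+\kappa\varepsilon)\mathrm{cost}(\pi^*,Q)+\kappa|J|\xi,\end{aligned}$$
where the first step uses (8) and (13), the second uses (10), and the third uses (7), (9), and $\kappa=11+6\kappa_0$. Thus $(\pi^t,Q')$ is a substitute. ∎

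### 3.2 The Construction Step

We compute the lists in order of increasing $|I|$. The search keeps a set of *settled* slots, whose facilities are fixed, and a set $A$ of *anchors*. Whenever a slot is settled, its facility is added to $A$. Let $\kappa_1$ be a sufficiently large constant, determined in Lemma 9.

**Algorithm 2** Construct $\mathbb D(I,i_0,g,R)$

For each ordering of $I$, start with $i_0$ settled at $g$ and $A=\{g\}$. A *move* selects an unsettled slot $i\in I$ and an anchor $a$, and then does one of the following.

1. Settle $i$ at the facility of $\mathcal F_i$ nearest to $a$, if $\mathcal F_i\neq\emptyset$. This move has *price* 1.
2. Select a scale $\rho>\mu$, a power of two $\gamma\in[\varepsilon,1]$, and an interval of the ordering that contains $i$. Let $J$ be the set of unsettled slots in the interval, and run Algorithm 1 on $(J,i,a,\rho,\gamma)$. Either settle $J$ at one output placement, or add one output point to $A$. The latter choice is called a *refinement*. Both choices have price $\lceil\gamma^{-\nu}\rceil+\varepsilon^{-1}$.

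Explore all sequences of moves of total price at most $\kappa_1p\varepsilon^{-\nu}$. Return all resulting placements of $I$ that lie in $\mathcal B(g,4R)$.

Since $i_0\notin J$, the lists needed by Algorithm 1 are already available.

**Lemma 8** *All lists can be computed in $(p\varepsilon^{-1})^{O(p\varepsilon^{-\nu})}n^{O(1)}$ time, with a further factor $d$ in case (ii).*

**Proof** Let $P=\lceil\kappa_1p\varepsilon^{-\nu}\rceil$. There are at most $p+P=\Gamma^{O(1)}$ anchors. By Lemma 6, each state therefore has $\Gamma^{O(k)}$ moves of price $k$. At most $2^P$ sequences of positive integers have sum at most $P$. Hence the number of explored sequences, and thus the size of a list, is at most $p!\,2^P\Gamma^{O(P)}=\Gamma^{O(P)}$.

By Lemma 6 again, a call to Algorithm 1 takes $\Gamma^{O(P)}n^{O(1)}$ time, multiplied by $d$ in case (ii). There are at most $2^ppn\Gamma^{O(1)}$ lists. Lemma 1 now gives the claimed bound. ∎

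**Lemma 9** *Every list is good.*

**Proof** We use induction on $|I|$. Consider $\mathbb D(I,i_0,g,R)$, and fix $\pi^*$ and $Q^*$ as in Definition 2. Build a hierarchy on the points $\pi^*_j$, $j\in I$. Its groups are nested, so some ordering of $I$ makes each group an interval. For this ordering we exhibit a sequence of moves that produces the required placement. If $|I|=1$, the sequence is empty.

Along with the moves we maintain a *reference solution*. Its settled slots use their settled facilities, and its other slots use the facilities of $\pi^*$. It assigns exactly $|Q^*|$ clients to slots that may serve them. Initially each $c\in Q^*$ is assigned to its nearest such slot, at distance $\Delta_c=\delta_{\pi^*}(c)$. An unsettled slot may lose clients but never gains any.

Let $\Phi$ be the connection cost of the settled slots plus $1+\kappa\varepsilon$ times that of the unsettled slots. We maintain
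$$\Phi\le(1+\kappa\varepsilon)\mathrm{cost}(\pi^*,Q^*)+\kappa\xi\cdot(\text{number of settled slots}-1).\tag{14}$$
In particular, $\Phi\le1+2\kappa\varepsilon\le2$.

*The moves.* Take any unsettled slot $i$. Let $g^*=\pi^*_i$, and let $a$ be the anchor nearest to $g^*$. Since $g\in A$, we have $\delta(g^*,a)\le R$ and $\delta(g,a)\le2R$.

If $\delta(g^*,a)\le\mu$, use move 1 and keep all assignments. The facility of $i$ moves by at most $2\min\{\mu,R\}$. It stays in $\mathcal B(g,4R)$, and $\Phi$ increases by at most $2\mu n\le\kappa\xi$.

Otherwise, let $\rho$ be the power of two with $\rho/2<\delta(g^*,a)\le\rho$, so that $\mu<\rho\le R$. Let $J$ consist of the unsettled slots in the group of $i$ after stage $s=\theta\rho/4$. Their facilities lie within $4s=\theta\rho$ of $g^*$. Let $Q$ be the set of clients assigned to $J$. Let $\mathcal D$ and $E$ be the facilities and clients of $I\setminus J$ in the reference solution. Define $\omega$ by (4), using the restriction of $\pi^*$ to $J$. Let $\gamma$ be the largest power of two in $[\varepsilon,1]$ with $\gamma\omega\le\xi$, or let $\gamma=\varepsilon$ if there is none. All hypotheses of Lemma 7 hold.

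If a substitute $(\pi,Q')$ exists, settle $J$ at $\pi$. Let $J$ serve $Q'$ in place of $Q$, using nearest permitted slots, and remove $Q'\cap E$ from the other slots. The number of served clients is unchanged. By (5), $\Phi$ increases by at most $\kappa|J|\xi$. The new facilities lie in $\mathcal B(a,2\rho)\subseteq\mathcal B(g,4R)$, and all newly served clients lie in $\mathcal B(a,\rho/\varepsilon)\subseteq\mathcal B(g,2R/\varepsilon)$.

If no substitute exists, Lemma 7(b) provides an output point within $\rho/4$ of $g^*$. We add it to $A$ by a refinement and leave the reference solution unchanged.

Once every slot is settled, (14) gives the guarantee in Definition 2. It remains to bound the number and the price of the moves.

*The number of moves.* Consider any finite initial part of the sequence. Let $\mathcal X$ consist of the facilities of $\pi^*$ and those settled so far, so that $|\mathcal X|\le2p$. We apply Lemma 3 to the pairs $(g^*,\rho)$ of the refinements.

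A refinement at scale $\rho$ creates an anchor within $\rho/4$ of its point $g^*$. The point of a later refinement at this scale is more than $\rho/2$ away from that anchor. This gives condition (a).

By Lemma 7(a), at each refinement some slot outside $J$ has its facility within $4\rho/\varepsilon$ of $g^*$. If this slot is settled, its facility is an anchor and is more than $\rho/2$ away from $g^*$. If it is unsettled, it lies in a different group from $i$ after stage $s$. The leaders of the two groups are more than $s$ apart, so one of them is more than $s/2$ away from $g^*$. Both are within $4\rho/\varepsilon+2s$ of $g^*$. In either case, condition (b) holds with $\alpha=\theta/8$ and $\beta=8/\varepsilon$.

There are thus $O(p\log\varepsilon^{-1})$ refinements. Every other move settles a slot, so the sequence ends after $O(p\log\varepsilon^{-1})$ moves.

*The total price.* A slot $j$ belongs to $J$ in at most one move of each scale $\rho$. Indeed, the first such move either settles $j$ or creates an anchor within $\rho/4+\theta\rho$ of $\pi^*_j$. In a second such move, the point $g^*$ would be within $\rho/4+2\theta\rho\le\rho/2$ of that anchor, contrary to the choice of $\rho$.

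Consequently, a client $c\in Q^*$ contributes to $\omega$ at most once per scale. Its contribution is $\rho^{1/4}\Delta_c^{3/4}$, and by (6) it contributes only when $\rho\le32\Delta_c$. Summing a geometric series, we get
$$\sum_{\text{moves}}\omega\le\sum_{c\in Q^*}\ \sum_{\rho\le32\Delta_c}\rho^{1/4}\Delta_c^{3/4}=O(1)\sum_{c\in Q^*}\Delta_c=O(1).$$
If $\gamma<1$, then $2\gamma\omega>\xi$ by the choice of $\gamma$. Since also $\gamma\ge\varepsilon$, every move of type 2 satisfies
$$\gamma^{-\nu}\le1+\varepsilon^{1-\nu}\cdot2\omega/\xi=1+2p\omega\varepsilon^{-\nu}.$$
The total price is therefore $O(p\varepsilon^{-\nu})+O(p\varepsilon^{-1}\log\varepsilon^{-1})=O(p\varepsilon^{-\nu})$. Taking $\kappa_1$ to be the constant in this bound, Algorithm 2 explores our sequence. ∎

**Proof of Theorem 1** Suppose first that we know a positive number $B\ge\mathrm{opt}$. Rescale the metric so that $B=1$, and join input points at distance at most 1. Each connected component has diameter less than $n$, and an optimal solution connects clients only within components.

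Compute the lists separately in each component. Let $R$ be the scale in $(n,2n]$. For every component, nonempty $I\subseteq[p]$, and integer $0\le k\le n$, find the cheapest way to serve $k$ clients of the component with a placement from one of its lists $\mathbb D(I,i,g,R)$. For $I=\emptyset$, allow only $k=0$, at cost zero.

A dynamic program over the components, whose state is the set of used slots and the number of served clients, combines these choices optimally in $3^pn^{O(1)}$ time. We require it to use every slot once and to serve exactly $|\mathcal C|-m$ clients. Apply Lemma 9 to the part of an optimal solution in each component. In the original units, the resulting solution costs at most
$$(1+\kappa\varepsilon)\mathrm{opt}+\kappa p\xi B\le\mathrm{opt}+2\kappa\varepsilon B.$$

We try all values $B=2^j\delta(c,f)$, where $c\in\mathcal C$, $f\in\mathcal F$, $\delta(c,f)>0$, and $-1\le j\le\lceil\log n\rceil$, as well as $B=1$. We return the cheapest feasible solution found. If $\mathrm{opt}>0$, then $\mathrm{opt}$ is between one and $n$ times the longest connection of an optimal solution. Some tried value therefore lies in $[\mathrm{opt},2\,\mathrm{opt}]$, and the ratio is at most $1+4\kappa\varepsilon$. If $\mathrm{opt}=0$, the smallest tried value yields a cost below every positive client–facility distance, so that cost is zero. Lemma 8 bounds the running time, and rescaling $\varepsilon$ completes the proof. ∎

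## 4 The Lower Bound

We use Gap-ETH [21, 22] in its bounded-occurrence form. It asserts that there are constants $\zeta,\chi\in(0,1)$ and an integer $k_0$ with the following property. For 3-CNF formulas with $N$ variables, each occurring in at most $k_0$ clauses, no $O(2^{\zeta N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\chi$ fraction of the clauses. Our reduction groups the variables as in [23].

**Proof of Theorem 2** Let $p$ be a large constant and let $N\ge p$. Split the variables into $p$ groups of size at most $\lceil N/p\rceil$. Put $s=k_0\lceil N/p\rceil$ and $t=s^{-1/q}$. We use one coordinate for each clause and an additional coordinate 0.

Each clause $c$ gives a client of level 1 at the unit vector $\mathbf e_c$. Consider an assignment to group $j$, and let $S$ be the set of clauses in which it makes a literal true. Then $|S|\le s$. This assignment gives a facility of level $j$ at
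$$t\sum_{c\in S}\mathbf e_c+(1-|S|/s)^{1/q}\,\mathbf e_0.$$
Every level has budget 1, and $m=0$.

The distance from $\mathbf e_c$ to this facility is $D_1=(1-t^q+(1-t)^q)^{1/q}\le(2-t)^{1/q}$ if $c\in S$, and $D_2=2^{1/q}$ otherwise. Thus $D_2\ge(1+t/(2q))D_1$. A satisfiable formula gives $\mathrm{opt}=|\mathcal C|D_1$. In the other case, the partial assignments of any feasible solution extend to a full assignment, so
$$\mathrm{opt}\ge(1+\chi t/(2q))|\mathcal C|D_1.$$
A $(1+\varepsilon)$-approximation with $\varepsilon=\chi t/(4q)$ therefore distinguishes the two cases.

We have $p\varepsilon^{-q}\le2k_0(4q/\chi)^qN$ and $nd\le2^{N/p}N^{O(1)}$. Let $c_q=\zeta(\chi/(4q))^q/(4k_0)$. An algorithm as in the theorem would decide the gap problem in $2^{\zeta N/2+O(N/p)}N^{O(1)}$ time. For sufficiently large $p$, this contradicts Gap-ETH. ∎

## 5 Conclusions

We have given a deterministic approximation scheme for the BUDGETED PRIORITY $p$-MEDIAN problem with any number of outliers. It runs in FPT($p$) time in every metric of negative type and in $L_q$ spaces of any dimension for fixed finite $q$. Under Gap-ETH, its exponent is optimal up to a logarithmic factor for $q\ge2$. We have not optimized the polynomial dependence on $n$, and it would be interesting to know how far it can be reduced.
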